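\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bk}{\mathbf{k}}

\title{Stochastic Trace Optimization with Logarithmically Many Samples\\
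Based on Cones and Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\tr A(\theta)$ when the trace is replaced by Hutchinson's estimator, with $N$ Rademacher vectors shared by all parameters $\theta$. Saibaba and Ipsen bounded the sampling amount $N$ in terms of the covering number, or the Talagrand functionals, of the entire matrix family. We show that it is enough to measure a generating set. The sampling amount that their bounds assign to a set of symmetric matrices suffices, up to constants, for all uniformly smooth functions of all matrices in its convex hull. For $J$ positive semidefinite generators, $N\ge 4(1+\eta)\eta^{-2}\ln(3J/\delta)$ vectors give relative error $\eta$, with probability $1-\delta$, for all nonnegative operator monotone functions on the whole unbounded cone. In the placement of $k$ sensors at $J$ locations, the factor $k\ln(eJ/k)$ becomes $\ln J$, and we determine the exact worst-case leading constant for every accuracy. In hyperparameter estimation, logarithmically many vectors serve all stationary priors on a grid at once.
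\end{abstract}

\section{Introduction}
Our aim is to reduce the number of random vectors that are provably sufficient for trace optimization. Let $A(\theta)\in\R^{m\times m}$, $\theta\in\Theta$, be symmetric, and let $\cR$ be a regularization term. The problem
\begin{equation}\label{e_problem}
\min_{\theta\in\Theta}\{F(\theta)+\cR(\theta)\},\qquad F(\theta)\equiv\tr A(\theta),
\end{equation}
is replaced by its sample average approximation
\begin{equation}\label{e_saa}
\min_{\theta\in\Theta}\{\hat F(\theta)+\cR(\theta)\},\qquad
\hat F(\theta)\equiv\frac1N\sum_{i=1}^N\omega_i^TA(\theta)\omega_i ,
\end{equation}
where the $\omega_i$ are independent and uniform on $\{\pm1\}^m$. We assume that minimizers $\theta^*$ of \eqref{e_problem} and $\hat\theta$ of \eqref{e_saa} exist. The quality of $\hat\theta$ is measured by the backward error
\[
\cE\equiv F(\hat\theta)+\cR(\hat\theta)-F(\theta^*)-\cR(\theta^*)\ge0 .
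\]

Saibaba and Ipsen \cite{SI} gave two kinds of conditions under which $\cE\le\epsilon$ with probability at least $1-\delta$. Let $\alpha_F$ and $\alpha_2$ be the largest Frobenius norm and two-norm of the offdiagonal parts $\overline{A}(\theta)$. Their net bound is
\begin{equation}\label{e_net}
N\ge \frac{16}{\epsilon^2}\,(2\alpha_F^2+\epsilon\alpha_2)\ln(2S/\delta).
\end{equation}
Here $S$ is the cardinality of $\Theta$ or, if $A$ has Lipschitz constant $L_2$, the covering number of $\Theta$ at radius $\epsilon/(4mL_2)$. Their chaining bound is
\begin{equation}\label{e_chain}
N\ge \frac{C}{\epsilon^2}\,\ln(4/\delta)\max\{\gamma_2^2,\ \alpha_F^2,\ \epsilon\gamma_1,\ \epsilon\alpha_2\},
\end{equation}
where $\gamma_1,\gamma_2$ are the Talagrand functionals \eqref{e_gamma} of the family $\{\overline A(\theta)\}$. Throughout, $C$ denotes an absolute constant and $0<\delta<1$.

Both conditions measure the size of the whole family. In particular, $\ln S$ typically grows linearly with the number of parameters or sensors. In applications, however, $A(\theta)$ is a matrix function of a combination of far fewer \emph{generators}. For a linear function, convexity reduces the error analysis to the generators. We prove that such a reduction also holds for nonlinear functions.

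\subsection{Related work}
The closest work is \cite{SI}, which builds on the tail bound for a single matrix in \cite{CK}. Monte Carlo methods for hyperparameter estimation have since been developed further in \cite{BCDS}. For a single positive semidefinite matrix, Hutch++ \cite{MMMW} attains relative error $\epsilon$ with $O(\sqrt{\ln(1/\delta)}/\epsilon+\ln(1/\delta))$ matrix vector products. A union bound over a family again makes this count linear in $\ln S$. The bounds in \cite{MHKL} control the integral of the error over a scalar parameter, and not its supremum.

The uniform error of $\hat F$ is the supremum of a second-order chaos. General upper bounds are due to Talagrand \cite{Tal}, Krahmer, Mendelson and Rauhut \cite{KMR}, and Dirksen \cite{Dir}; recent lower bounds appear in \cite{BMM}. These results are stated in terms of the metric geometry of the whole family, which then has to be estimated.

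We use three ideas from elsewhere. Writing an object as the mean of simple random objects goes back to Maurey \cite{Pis}. The formula for the mean projector under determinantal sampling (Lemma~\ref{l_dpp}) is known \cite{DKM,MDK}; see also the survey \cite{DM}. The expansion of a matrix exponential into random products, in the proof of Lemma~\ref{l_calculus}, adapts a construction of Wan, Berta and Campbell \cite[Lemma~2]{WBC} for quantum phase estimation. We are not aware of an earlier use of the last two for uniform trace estimation.

\subsection{Contributions}
The estimator is the same as in \cite{SI}; only the analysis changes.
\begin{itemize}
\item We replace the size of the family by the size of a generating set. The bounds \eqref{e_net} and \eqref{e_chain} correspond to the trivial choice where the family, or a net of it, generates itself.
\item For positive semidefinite generators we obtain relative error bounds with explicit constants. They require neither compactness of $\Theta$ nor continuity of $A$, and they involve no condition numbers.
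\item We prove a matching lower bound on the backward error.
\end{itemize}

\subsection{Main results}
\begin{itemize}
\item Let $A(\theta)$ be a smooth function of a convex combination of $J$ arbitrary symmetric matrices. Then \eqref{e_net} holds, up to factors that depend on the function, with $J$ in place of $S$ and with the norms of the generators in place of $\alpha_F,\alpha_2$. Likewise, \eqref{e_chain} holds with the Talagrand functionals of the generators (Theorem~\ref{t_hull}, Corollary~\ref{c_hull}).
\item Let $A(\theta)$ be a nonnegative operator monotone function of a nonnegative combination of $J$ positive semidefinite matrices. Then $4(1+\eta)\eta^{-2}\ln(3J/\delta)$ vectors give uniform relative error $\eta$ (Theorem~\ref{t_cone}). A similar bound holds for smooth functions that are not monotone (Theorem~\ref{t_smoothcone}).
\item For D-optimal sensor placement, $16\epsilon^{-2}\ln(3J/\delta)$ vectors give a $(1-\epsilon)$-optimal design for every budget $k$ (Corollary~\ref{c_cone}). In Example~\ref{x_gap} the net and chaining bounds of \cite{SI} require order $\sqrt k$ vectors, while ours requires order $\ln k$.
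\item As $J\to\infty$, the worst-case threshold for a $(1-\epsilon)$-optimal design is $(c^*(\epsilon)+o(1))\ln J$, with an explicit constant $c^*(\epsilon)$ (Theorem~\ref{t_sharp}).
\item Polynomially parametrized sets of generators also need only logarithmically many vectors (Theorem~\ref{t_poly}). This covers all stationary priors on a grid (Corollary~\ref{c_stat}).
\end{itemize}

\subsection{Overview}
Section~\ref{s_appl} identifies the generators in two applications, and Section~\ref{s_conc} supplies a tail bound. Section~\ref{s_cone} treats cones of positive semidefinite matrices, and Section~\ref{s_hull} treats convex hulls of general symmetric matrices. Section~\ref{s_end} discusses the limits of the results.

\section{Application to Bayesian inverse problems}\label{s_appl}
We revisit the two applications of \cite[Section~2]{SI}. In both, an unknown vector with Gaussian prior covariance $\Sigma$ is observed through a matrix $\Phi$, with Gaussian noise of covariance $\sigma^2I$.

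\subsection{Optimal experimental design}\label{s_oed}
Let $g_1,\dots,g_J\in\R^m$ be the columns of $\sigma^{-1}\Sigma^{1/2}\Phi^T$, one for each candidate sensor. A D-optimal design with budget $k$ maximizes
\begin{equation}\label{e_oed}
T(\theta)=\tr\log\Big(I+\sum_{j=1}^J\theta_jg_jg_j^T\Big)
\end{equation}
over all $\theta\in\{0,1\}^J$ with $k$ ones. There are $\binom Jk$ designs, but only $J$ generators $g_jg_j^T$. The same generators serve all budgets, and also designs with continuous weights.

\subsection{Hyperparameter estimation}\label{s_hyper}
When $\Sigma$ and $\sigma$ depend on hyperparameters $\theta$, the marginal likelihood leads to \eqref{e_problem} with
\begin{equation}\label{e_hyper}
A(\theta)=\ln(\sigma(\theta)^2)\,I+\log\big(I+\sigma(\theta)^{-2}\,\Phi\,\Sigma(\theta)\,\Phi^T\big).
\end{equation}
The first term is diagonal, so its trace is estimated exactly. If $\Sigma(\theta)=\sum_{j=1}^Jw_j(\theta)\Sigma_j$ with covariance matrices $\Sigma_j$ and arbitrary functions $w_j\ge0$, then the generators are $\Phi\Sigma_j\Phi^T$. If $\Sigma(\theta)$ is stationary, as for Mat\'ern priors with unknown smoothness and length scales, then the generators come from Fourier modes.

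\section{Concentration inequalities and trace estimators}\label{s_conc}
We collect elementary properties of the estimator (Section~\ref{s_hutch}) and a tail bound for a single matrix (Section~\ref{s_tail}).

\subsection{Hutchinson's trace estimator}\label{s_hutch}
For $M\in\R^{m\times m}$ let $\overline M\equiv M-\diag(M)$, and denote the error of the estimator \cite{Hut} by
\[
X(M)\equiv\frac1N\sum_{i=1}^N\omega_i^TM\omega_i-\tr M .
\]
The map $X$ is linear, vanishes on diagonal and on skew-symmetric matrices, and satisfies
\begin{equation}\label{e_crude}
|X(M)|\le 2m\|M\|_2,\qquad |X(M)|\le\sum_{i\ne j}|M_{ij}| .
\end{equation}
Since $\hat F(\theta)=F(\theta)+X(A(\theta))$ and $\hat\theta$ minimizes $\hat F+\cR$, we have
\begin{equation}\label{e_basic}
\cE\le X(A(\theta^*))-X(A(\hat\theta)).
\end{equation}
The vectors $\omega_i$ take finitely many values, so all events below are measurable.

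\subsection{A tail bound}\label{s_tail}
For $\eta>0$ define the chi-squared rate function
\[
\Lambda(\eta)\equiv\tfrac12\big(\eta-\ln(1+\eta)\big)=\frac12\int_0^\eta\frac{t\,dt}{1+t}.
\]
The integrand lies between $t/(1+\eta)$ and $\eta/(1+\eta)$, hence
\begin{equation}\label{e_Lambda}
\frac{\eta^2}{4(1+\eta)}\le\Lambda(\eta)\le\frac{\eta^2}{2(1+\eta)} .
\end{equation}
For $L>0$ and a real or complex matrix $M$ define the norm
\[
\|M\|_{(L)}\equiv2\sqrt{L/N}\,\|M\|_F+4\,(L/N)\,\|M\|_2 .
\]
As a function of $L$, it is subadditive.

The next lemma is a form of the Hanson--Wright inequality, and we claim no novelty for it; compare \cite{DGO,LM}. We include a proof because the constants matter.

\begin{lemma}\label{l_tail}
The following hold for each choice of sign.
\begin{enumerate}
\item[(a)] If $0\preceq P\preceq I$ and $\tr P=k>0$, then for $\eta>0$ and $u\ge0$,
\[
\Prob\Big[\pm X(P)>\eta k+\frac{2(1+\eta)u}{\eta N}\Big]\le e^{-kN\Lambda(\eta)-u}.
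\]
\item[(b)] For every $M\in\R^{m\times m}$ and $L>0$, we have $\Prob[\pm X(M)>\|M\|_{(L)}]\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be symmetric with $\|\overline M\|_F\le a$ and $\|\overline M\|_2\le b$, where $a,b>0$. The form $x^T\overline Mx$ is affine in each coordinate of $x$. Since $\cosh t\le e^{t^2/2}$, replacing the Rademacher coordinates one at a time by standard Gaussians does not decrease its exponential moments. Put
\[
\psi(s)\equiv-\tfrac12\ln(1-2s)-s=\sum_{r\ge2}\frac{(2s)^r}{2r}.
\]
The eigenvalues $\lambda_j$ of $\overline M$ sum to zero and satisfy $|\lambda_j|\le b$. Hence, for $0\le s<1/2$,
\[
\ln\E\exp\big(\pm NsX(M)/b\big)\le N\sum_j\psi(\pm s\lambda_j/b)\le N(a/b)^2\psi(s).
\]
For $s=\eta/(2(1+\eta))$ we have $s\eta-\psi(s)=\Lambda(\eta)$, and Markov's inequality gives
\begin{equation}\label{e_chernoff}
\Prob\Big[\pm X(M)>\frac{\eta a^2}{b}+\frac{2(1+\eta)bu}{\eta N}\Big]\le e^{-N(a/b)^2\Lambda(\eta)-u}.
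\end{equation}

In (a), $\overline P$ is the difference of two matrices between $0$ and $I$, and $\|\overline P\|_F^2\le\tr P^2\le k$. Take $a^2=k$ and $b=1$.

In (b), assume $M\ne0$, and apply \eqref{e_chernoff} to the symmetric part of $M$ with $a=\|M\|_F$, $b=2\|M\|_2$ and $u=0$. Choose $\eta=2\sqrt x+2x$ with $x=b^2L/(a^2N)$. Then $\eta a^2/b=\|M\|_{(L)}$, and $1+\eta\le e^{2\sqrt x}$ gives $\Lambda(\eta)\ge x$.
\end{proof}

\section{Bounds based on cones}\label{s_cone}
We fix the setting (Section~\ref{s_ass}), treat finitely many generators (Section~\ref{s_finite}), prove sharpness (Section~\ref{s_sharp}), and pass to infinitely many generators (Section~\ref{s_infinite}). The supporting lemmas are in Section~\ref{s_aux}.

\subsection{Assumptions}\label{s_ass}
Let $\cM$ be the set of continuous operator monotone functions $f$ on $[0,\infty)$ with $f(0)=0$. It contains $\ln(1+x)$, the powers $x^p$ for $0<p\le1$, and
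\[
\varphi(x)\equiv\frac{x}{1+x}.
\]
By L\"owner's theorem \cite[Chapter~V]{Bha}, every $f\in\cM$ can be written as
\begin{equation}\label{e_loewner}
f(x)=cx+\int_{(0,\infty)}\varphi(tx)\,d\mu(t)
\end{equation}
with $c\ge0$ and a nonnegative measure $\mu$. The normalization $f(0)=0$ loses nothing, because $X(I)=0$.

The cone $\cK$ generated by a set of positive semidefinite matrices consists of their finite nonnegative combinations. In this section we consider families
\begin{equation}\label{e_conefamily}
A(\theta)=D(\theta)\pm f_\theta(\Psi(\theta)),\qquad D(\theta)\text{ diagonal},\quad f_\theta\in\cM,\quad\Psi(\theta)\in\cK,
\end{equation}
and we write $T(\theta)\equiv\tr f_\theta(\Psi(\theta))$. The dependence on $\theta$ is arbitrary.

\subsubsection*{Strategy}
For $J$ generators, we show that all matrices $\varphi(\Psi)$ with $\Psi\in\cK$ lie in one polytope. Its vertices lie between $0$ and $I$ and have integer traces, and at most $J^k$ of them have trace $k$. A vertex of trace $k$ has relative error above $\eta$ with probability at most $2e^{-kN\Lambda(\eta)}$. Both exponents are linear in $k$, so one condition on $N$ handles every $k$.

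\subsection{Finitely many generators}\label{s_finite}

\begin{theorem}\label{t_cone}
Let $\cK$ be generated by $J$ positive semidefinite matrices of any rank, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $N\ge\ln(3J/\delta)/\Lambda(\eta)$, and in particular if
\[
N\ge\frac{4(1+\eta)}{\eta^2}\,\ln(3J/\delta),
\]
then with probability at least $1-\delta$,
\begin{equation}\label{e_rel}
|X(f(\Psi))|\le\eta\,\tr f(\Psi)\qquad\text{for all }\Psi\in\cK\text{ and all }f\in\cM .
\end{equation}
\item[(b)] Let $d\ge1$. If
\[
N\ge\frac1{\Lambda(\eta)}\Big(\ln\Big(1+\frac Jd\Big)+\frac Jd\ln\Big(1+\frac dJ\Big)+\frac1d\ln\frac2\delta\Big),
\]
then with probability at least $1-\delta$, we have $|X(f(\Psi))|\le3\eta\tr f(\Psi)$ for all $\Psi\in\cK$ and $f\in\cM$ that satisfy $\tr f(\Psi)\ge d\,f(\tr\Psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u\ge0$, and abbreviate $\zeta\equiv e^{-N\Lambda(\eta)}$ and $v\equiv2(1+\eta)u/(\eta N)$.
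\begin{enumerate}
\item \textit{The vertices.} Let $\cP_k$ be the sets from Lemma~\ref{l_polytope}. By Lemma~\ref{l_tail}(a), we have $|X(P)|\le\eta k+v$ for all $k\ge1$ and all $P\in\cP_k$, except with probability at most
\begin{equation}\label{e_fail}
2e^{-u}\sum_{k\ge1}\binom{J+k-1}{k}\zeta^k=2e^{-u}\big((1-\zeta)^{-J}-1\big).
\end{equation}
Fix vectors $\omega_i$ for which these inequalities hold.

\item \textit{The cone.} Let $\Psi\in\cK$. By Lemma~\ref{l_polytope}, $\varphi(\Psi)=\sum_Pp_PP$ is a convex combination of elements of $\bigcup_k\cP_k$. Each nonzero $P$ has trace at least one, so
\[
\sum_{P\ne0}p_P\le\min\{1,\tr\varphi(\Psi)\}\le\min\{1,\tr\Psi\}\le2\varphi(\tr\Psi).
\]
Linearity gives $|X(\varphi(\Psi))|\le\eta\tr\varphi(\Psi)+2v\varphi(\tr\Psi)$. By Lemma~\ref{l_lift},
\begin{equation}\label{e_general}
|X(f(\Psi))|\le\eta\tr f(\Psi)+2v\,f(\tr\Psi)\qquad\text{for all }\Psi\in\cK,\ f\in\cM .
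\end{equation}

\item \textit{Part (a).} Take $u=0$. Since $\binom{J+k-1}k\le J^k$ and $J\zeta\le\delta/3$, the quantity \eqref{e_fail} is at most $2\sum_{k\ge1}(\delta/3)^k\le\delta$. The explicit condition on $N$ comes from \eqref{e_Lambda}.

\item \textit{Part (b).} Take $u=dN\Lambda(\eta)$. The hypothesis gives $\zeta\le d/(J+d)$, so that $(1-\zeta)^{-J}\le(1+d/J)^J$. It also gives $u\ge J\ln(1+d/J)+\ln(2/\delta)$. Thus \eqref{e_fail} is at most $\delta$. By \eqref{e_Lambda} we have $v\le\eta d$, and the claim follows from \eqref{e_general}.\qedhere
\end{enumerate}
\end{proof}

The ratio $\tr f(\Psi)/f(\tr\Psi)$ in part (b) is an effective rank. Once it is large compared with $J$, depending on $\eta$ and $\delta$, a single vector suffices. Part (a) gives the following bound on the backward error.

\begin{corollary}\label{c_cone}
Let $A(\theta)$ be of the form \eqref{e_conefamily} with $J$ generators. If $N\ge4(1+\eta)\eta^{-2}\ln(3J/\delta)$, then with probability at least $1-\delta$, simultaneously for all regularization terms,
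\[
\cE\le\eta\,\big(T(\theta^*)+T(\hat\theta)\big).
\]
In particular, consider the maximization of $T$, and let $0<\epsilon<1$. If
\[
N\ge\frac{16}{\epsilon^2}\,\ln(3J/\delta),
\]
then $T(\hat\theta)\ge(1-\epsilon)\,T(\theta^*)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{e_basic} and \eqref{e_rel}. For maximization, $\cE=T(\theta^*)-T(\hat\theta)$, so $T(\hat\theta)\ge\frac{1-\eta}{1+\eta}T(\theta^*)$. With $\eta=\epsilon/(2-\epsilon)$ this factor is $1-\epsilon$, and $4(1+\eta)/\eta^2=8(2-\epsilon)/\epsilon^2$.
\end{proof}

For sensor placement, \eqref{e_net} contains the factor $\ln\binom Jk$, while Corollary~\ref{c_cone} does not depend on $k$. The next example shows that the gap remains even if the norms and Talagrand functionals in \cite{SI} are evaluated exactly.

\begin{example}\label{x_gap}
In \eqref{e_oed} let $J=2k$ and $g_j=(e_0+e_j)/\sqrt k$, where $e_0,\dots,e_J$ is the standard basis of $\R^{J+1}$. With $\Psi(\theta)=\sum_j\theta_jg_jg_j^T$ we have $T(\theta)\le\tr\Psi(\theta)=2$. For $0<\epsilon<1$ and any $\cR$, Corollary~\ref{c_cone} therefore gives $\cE\le\epsilon$ with
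\[
N=O\big(\epsilon^{-2}\ln(k/\delta)\big).
\]

The span of $e_0$ and $\sum_j\theta_je_j$ is invariant under $\Psi(\theta)$. On it, $\Psi(\theta)$ has rank one and nonzero eigenvalue $\lambda=1+1/k$. Hence
\[
\log(I+\Psi(\theta))\,e_0=\frac{\ln(1+\lambda)}{\lambda}\Big(e_0+\frac1k\sum_j\theta_je_j\Big),\qquad\frac{\ln(1+\lambda)}\lambda\ge\frac12 .
\]
It follows that $\alpha_2\ge1/(2\sqrt k)$ and $\|\overline A(\theta)-\overline A(\theta')\|_2\ge\|\theta-\theta'\|_2/(2k)$.

There are at least $4^k/(2k+1)$ designs. By Hoeffding's inequality, a Hamming ball of radius $k/2$ contains at most $4^ke^{-k/4}$ points. So there are at least $e^{k/4}/(2k+1)$ designs whose offdiagonal parts are pairwise at least $1/\sqrt{8k}$ apart in the two-norm. For large $k$, choose $n$ with $k/16\le2^n\le k/8$. Every partition into at most $2^{2^n}$ cells puts two of these designs in one cell, so \eqref{e_gamma} gives $\gamma_1\ge2^n/\sqrt{8k}$.

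Thus $\alpha_2\ln|\Theta|$ and $\gamma_1$ are both at least of order $\sqrt k$, and \eqref{e_net} and \eqref{e_chain} require $N=\Omega(\sqrt k/\epsilon)$. The variants in \cite{SI} based on the entrywise one-norm require $N=\Omega(k/\epsilon^2)$, because in that norm the same matrices are pairwise at least $1/2$ apart.
\end{example}

\subsection{The sharp threshold}\label{s_sharp}
For $0<\epsilon<1$ define
\[
c^*(\epsilon)\equiv\frac1{\Lambda\big(\epsilon/(1-\epsilon)\big)}=\frac{2}{\epsilon/(1-\epsilon)+\ln(1-\epsilon)} .
\]
As $\epsilon\to0$, we have $c^*(\epsilon)\sim4/\epsilon^2$.

\begin{theorem}\label{t_sharp}
Fix $0<\epsilon<1$ and $c>0$, and consider the maximization of $T$.
\begin{enumerate}
\item[(a)] Let $c>c^*(\epsilon)$ and $N\ge c\ln J$. Then $\Prob[T(\hat\theta)\ge(1-\epsilon)T(\theta^*)]\to1$ as $J\to\infty$, uniformly over all problems with $J$ generators.
\item[(b)] Let $c<c^*(\epsilon)$, let $k=k(J)\ge1$ satisfy $J/k\to\infty$, and let $N=\lfloor c\ln(J/k)\rfloor$. Then there are sensor placement problems \eqref{e_oed} for which $\Prob[T(\hat\theta)\ge(1-\epsilon)T(\theta^*)]\to0$.
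\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $0<\eta<\epsilon/(1-\epsilon)$ with $c\Lambda(\eta)>1$, and put $\eta_0\equiv1-(1-\epsilon)(1+\eta)>0$. Apply Theorem~\ref{t_cone}(a) with $\eta$ to the $J$ generators, and with $\eta_0$ to the single generator $\Psi(\theta^*)$. Except with probability at most $3J^{1-c\Lambda(\eta)}+3J^{-c\Lambda(\eta_0)}$, inequality \eqref{e_basic} then gives $(1+\eta)T(\hat\theta)\ge(1-\eta_0)T(\theta^*)$. This is the claim.

(b) Choose $x>\epsilon/(1-\epsilon)$ with $c\Lambda(x)<1$. Since $(1-\epsilon)(1+x)>1$, there is $0<w<1-\epsilon$ with $y\equiv w(1+x)>1$. Put $w_j=1$ for $j\le k$ and $w_j=w$ for $j>k$. Let $u_1,\dots,u_J\in\R^{nJ}$ have disjoint supports, each with $n$ entries equal to $n^{-1/2}$, and set $g_j=(e^{w_j}-1)^{1/2}u_j$. The matrix logarithm in \eqref{e_oed} is $\sum_j\theta_jw_ju_ju_j^T$, so $T(\theta^*)=k$. The estimated objective is
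\[
\sum_j\theta_jw_jZ_j,\qquad Z_j\equiv\frac1N\sum_{i=1}^N(u_j^T\omega_i)^2,
\]
and the $Z_j$ are independent and identically distributed.

For fixed $N$, the variable $Z_1$ converges in distribution to $\chi^2_N/N$ as $n\to\infty$. Choose $n$ so large that
\[
p\equiv\Prob[Z_1>1+x]\ge\tfrac12\,\Prob[\chi^2_N/N>1+x].
\]
By Cram\'er's theorem, the right side is $e^{-N(\Lambda(x)+o(1))}$ as $N\to\infty$. Since $c\Lambda(x)<1$, we obtain $(J-k)p/k\to\infty$. By Chebyshev's inequality, with probability tending to one at least $k$ indices $j>k$ satisfy $w_jZ_j>y$. On this event every sensor selected by $\hat\theta$ satisfies $w_jZ_j>y$, and therefore
\[
T(\hat\theta)\le wk+\#\{j\le k:\ Z_j>y\}.
\]
By Lemma~\ref{l_tail}(a), the last count has expectation at most $ke^{-N\Lambda(y-1)}=o(k)$. By Markov's inequality, it is less than $(1-\epsilon-w)k$ with probability tending to one.
\end{proof}

The two parts match, including the constant, whenever $\ln k=o(\ln J)$.

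\begin{remark}\label{r_JL}
The order $\eta^{-2}\ln J$ in \eqref{e_rel} cannot be improved by choosing other vectors $\omega_i$. For rank-one generators and $f(x)=x$, the bound says that a linear map into $\R^N$ preserves the squared lengths of $J$ given vectors within a factor $1\pm\eta$. Larsen and Nelson \cite{LN} showed that, for $\eta<1/2$, some set of $m^{O(1)}$ vectors in $\R^m$ then forces $N=\Omega(\min\{m,\eta^{-2}\ln m\})$.
\end{remark}

\subsection{Infinitely many generators}\label{s_infinite}
For a polynomial family of generators, $\ln J$ is replaced by the dimension of the family times a logarithm.

\begin{theorem}\label{t_poly}
Let $g:\R^q\to\R^m$ have polynomial entries of degree at most $p$, where $p,q\ge1$. Let $\cK$ be generated by $\{g(\xi)g(\xi)^T:\xi\in\R^q\}$, and let $0<\eta\le1$. If
\[
N\ge\frac{4(1+\eta)}{\eta^2}\Big(q\ln\frac{220\,p\,m^5}{\eta}+\ln\frac3\delta\Big),
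\]
then with probability at least $1-\delta$, we have $|X(f(\Psi))|\le2\eta\tr f(\Psi)$ for all $\Psi\in\cK$ and $f\in\cM$. On this event $\cE\le2\eta\,(T(\theta^*)+T(\hat\theta))$ for every family \eqref{e_conefamily}.
\end{theorem}

\begin{proof}
We use Warren's theorem \cite{War} in the form \cite[Corollary~2.1]{GJ}: for $M\ge s$, any $M$ polynomials of degree at most $\Delta\ge1$ in $s$ real variables attain at most $(8e\Delta M/s)^s$ sign vectors in $\{-,0,+\}^M$. Listing each polynomial $s$ times gives the bound $(8e\Delta M)^s$ for every $M\ge1$.

Fix $1\le k\le m$, and let $G=[g(\xi_1)\ \cdots\ g(\xi_k)]$. The determinant $c=\det(G^TG)$ and the entries of $U=G\operatorname{adj}(G^TG)G^T$ are polynomials of degree at most $2kp$ in $kq$ variables. Where $c>0$, the orthogonal projector onto the range of $G$ is $U/c$, and its entries lie in $[-1,1]$.

Let $n=\lceil m^2/\eta\rceil$, and consider the polynomials $U_{ij}-(l/n)c$ for all $i,j$ and all integers $|l|\le n$. There are $m^2(2n+1)\le5m^4/\eta$ of them. They attain at most $J_0^k$ sign vectors, where $J_0\equiv(220\,p\,m^5/\eta)^q$. For each sign vector attained at a point with $c>0$, select the projector at one such point.

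As in step 3 of the proof of Theorem~\ref{t_cone}, with probability at least $1-\delta$ every selected projector $\Pi'$, for every $k$, satisfies $|X(\Pi')|\le\eta k$. Two projectors with the same sign vector differ by at most $1/n$ in each entry. By \eqref{e_crude}, every projector $\Pi$ onto the span of $k$ linearly independent vectors $g(\xi_i)$ then satisfies
\[
|X(\Pi)|\le\eta k+m^2/n\le2\eta\tr\Pi .
\]
By Lemma~\ref{l_dpp}, each $\varphi(\Psi)$ with $\Psi\in\cK$ is a convex combination of such projectors and zero. Now apply Lemma~\ref{l_lift} and \eqref{e_basic}.
\end{proof}

\begin{corollary}\label{c_stat}
In Section~\ref{s_hyper}, let the unknown be indexed by a subset of the grid $\{0,\dots,n-1\}^s$, and let $\Phi$ have $m$ rows. If $N$ satisfies the condition of Theorem~\ref{t_poly} with $q=2s+2$ and $p=sn$, then with probability at least $1-\delta$,
\[
\big|X\big(\log(\sigma^2I+\Phi\Sigma\Phi^T)\big)\big|\le2\eta\,\ln\det\big(I+\sigma^{-2}\Phi\Sigma\Phi^T\big)
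\]
for all $\sigma>0$ and all restrictions $\Sigma$ of real stationary covariances on $\mathbb Z^s$.
\end{corollary}

\begin{proof}
By the Herglotz theorem, $\Sigma_{ll'}=\int_{[0,2\pi]^s}\cos(\xi^T(l-l'))\,d\mu(\xi)$ for a finite nonnegative measure $\mu$. The integrand is the $(l,l')$ entry of $a_\xi a_\xi^T+b_\xi b_\xi^T$, where $a_\xi=(\cos\xi^Tl)_l$ and $b_\xi=(\sin\xi^Tl)_l$. These matrices form a compact set, so by Carath\'eodory's theorem $\Sigma$ is a finite nonnegative combination of them. On $\mathbb C^{s+1}\cong\R^{2s+2}$ define
\[
g(z_0,\dots,z_s)\equiv\Phi\,\big(\operatorname{Re}(z_0z_1^{l_1}\cdots z_s^{l_s})\big)_l .
\]
This map has degree at most $sn$, and it takes the values $\Phi a_\xi$ and $\Phi b_\xi$. Hence $\sigma^{-2}\Phi\Sigma\Phi^T\in\cK$. Apply Theorem~\ref{t_poly} with $f(x)=\ln(1+x)$, and use $X(I)=0$.
\end{proof}

This sampling amount does not depend on the number of hyperparameters, on their range, or on how they enter the stationary prior.

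\subsection{Auxiliary lemmas}\label{s_aux}
The first lemma is the known formula for the mean projector under determinantal sampling. We give a short proof for completeness.

\begin{lemma}[\cite{DKM,MDK}]\label{l_dpp}
Let $G\in\R^{m\times n}$ and $\Psi=GG^T$. For $S\subset\{1,\dots,n\}$ let $G_S$ consist of the columns indexed by $S$, let $\Pi_S$ be the orthogonal projector onto their span, and let $c_S\equiv\det(G_S^TG_S)$, with $c_\emptyset=1$. Then
\[
\sum_Sc_S=\det(I+\Psi),\qquad\varphi(\Psi)=\frac{\sum_Sc_S\Pi_S}{\sum_Sc_S}.
\]
\end{lemma}

\begin{proof}
The first identity is the expansion of $\det(I+G^TG)$ in principal minors. Apply it to $[G\ v]$ for $v\in\R^m$. The Gram determinant of $[G_S\ v]$ is $c_S\,v^T(I-\Pi_S)v$, so
\[
\det(I+\Psi+vv^T)=\sum_Sc_S+\sum_Sc_S\,v^T(I-\Pi_S)v .
\]
The left side equals $\det(I+\Psi)\,(1+v^T(I+\Psi)^{-1}v)$. Since $v$ is arbitrary,
\[
\det(I+\Psi)\,(I+\Psi)^{-1}=\sum_Sc_S(I-\Pi_S).
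\]
Finally, use $\varphi(\Psi)=I-(I+\Psi)^{-1}$.
\end{proof}

Splitting $J$ generators into rank-one terms would produce up to $(Jm)^k$ projectors of rank $k$. The second lemma removes the dimension $m$. It merges projectors whose weights have the same ratios throughout the cone.

\begin{lemma}\label{l_polytope}
Let $\cK$ be generated by positive semidefinite $\Psi_1,\dots,\Psi_J$. There are sets $\cP_0,\dots,\cP_m$ of symmetric matrices, depending only on the generators, with the following properties.
\begin{enumerate}
\item Every $P\in\cP_k$ satisfies $0\preceq P\preceq I$ and $\tr P=k$.
\item The cardinalities satisfy $|\cP_k|\le\binom{J+k-1}k$.
\item For every $\Psi\in\cK$, we have $\varphi(\Psi)\in\conv\bigcup_k\cP_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=[\Psi_1^{1/2}\ \cdots\ \Psi_J^{1/2}]$, and define $c_S$ and $\Pi_S$ as in Lemma~\ref{l_dpp}. The type $\nu(S)\in\mathbb Z_{\ge0}^J$ records how many columns $S$ takes from each block. For every $\nu$ with $C_\nu\equiv\sum_{\nu(S)=\nu}c_S>0$ define
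\[
P_\nu\equiv\frac1{C_\nu}\sum_{\nu(S)=\nu}c_S\Pi_S ,
\]
and let $\cP_k$ consist of those $P_\nu$ with $\nu_1+\dots+\nu_J=k$. If $c_S>0$, then $\Pi_S$ has rank $|S|$, which proves the first property. Counting types proves the second.

Let $\Psi=\sum_jw_j\Psi_j$ with $w_j\ge0$. Scaling block $j$ of $G$ by $\sqrt{w_j}$ multiplies $c_S$ by $w^{\nu(S)}$, where $w^\nu\equiv\prod_jw_j^{\nu_j}$ and $0^0=1$. It leaves $\Pi_S$ unchanged whenever $w^{\nu(S)}>0$. Lemma~\ref{l_dpp} for the scaled matrix gives
\[
\varphi(\Psi)=\frac{\sum_\nu w^\nu C_\nu P_\nu}{\sum_\nu w^\nu C_\nu}.\qedhere
\]
\end{proof}

The third lemma passes from $\varphi$ to all of $\cM$.

\begin{lemma}\label{l_lift}
Fix the vectors $\omega_i$, and let $a,b\ge0$. If
\[
|X(f(\Psi))|\le a\tr f(\Psi)+b\,f(\tr\Psi)\qquad\text{for all }\Psi\in\cK
\]
holds for $f=\varphi$, then it holds for every $f\in\cM$.
\end{lemma}

\begin{proof}
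Since $\cK$ is a cone, the inequality holds for $f(x)=\varphi(tx)$ with any $t>0$. Dividing by $t$ and letting $t\to0$ proves it for $f(x)=x$. Integrate these inequalities according to \eqref{e_loewner}.
\end{proof}

\section{Bounds based on convex hulls}\label{s_hull}
We now drop both semidefiniteness and monotonicity. We extend the net and chaining bounds to smooth functions of convex hulls (Section~\ref{s_sym}), and then return to cones (Section~\ref{s_smoothcone}). Both results rest on a lemma in Section~\ref{s_aux2}.

\subsection{Symmetric generators}\label{s_sym}
Let $\cB$ be a nonempty bounded set of symmetric matrices. Put $\beta_\xi\equiv\sup_{B\in\cB}\|B\|_\xi$ for $\xi\in\{2,F\}$, and fix $\rho>0$ with $\rho\ge\beta_2$. The Talagrand functionals of $\cB$ are
\begin{equation}\label{e_gamma}
\gamma_1\equiv\inf\sup_{B\in\cB}\sum_{n\ge0}2^n\diam_2\mathcal A_n(B),\qquad
\gamma_2\equiv\inf\sup_{B\in\cB}\sum_{n\ge0}2^{n/2}\diam_F\mathcal A_n(B).
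\end{equation}
The infima range over nested partitions $\mathcal A_n$ of $\cB$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $\mathcal A_n(B)$ is the cell containing $B$.

We measure the smoothness of $h:[-\rho,\rho]\to\R$ by
\[
[h]_\rho\equiv\inf\Big\{|c_1|+\frac{40}\rho\sum_{l\ge1}l^3\big(|a_l|+|b_l|\big)\Big\},
\]
where the infimum ranges over all representations
\begin{equation}\label{e_fourier}
h(x)=c_0+c_1x+\sum_{l\ge1}\big(a_l\cos(lx/\rho)+b_l\sin(lx/\rho)\big),\qquad|x|\le\rho .
\end{equation}
We call $h$ \emph{smooth} if $[h]_\rho<\infty$. The identity function satisfies $[h]_\rho\le1$. Every $C^4$ function is smooth, with
\[
[h]_\rho\le C\max_{1\le j\le4}\ \rho^{j-1}\max_{|x|\le\rho}|h^{(j)}(x)| .
\]
To see this, extend $y\mapsto h(\rho y)-h(0)$ from $[-1,1]$ to a $2\pi$-periodic function with comparable $C^4$ norm, and apply the Cauchy--Schwarz inequality and Parseval's identity.

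\begin{definition}\label{d_chain}
A \emph{chain} for $\cB$ is a sequence of maps $\pi_0,\pi_1,\ldots:\cB\to\cB$ with finite ranges, which either ends with the identity or converges to it pointwise. Put $\pi_{-1}\equiv0$. The \emph{links} of level $j$ are the distinct pairs $(\pi_{j-1}(B),\pi_j(B))$. Each link is assigned a \emph{length} $L>0$, subject to
\begin{equation}\label{e_kraft}
\kappa\equiv\sum_{j\ge0}\kappa_j\le\frac\delta6,\qquad\text{where}\quad\kappa_j\equiv\sum_{\text{links of level }j}e^{-L}.
\end{equation}
Writing $L_j(B)$ for the length of the link of $B$ at level $j$, we define
\[
\Gamma(B,B')\equiv\sum_{j\ge0}\|\pi_j(B)-\pi_{j-1}(B)\|_{(L_j(B'))}.
\]
\end{definition}

\begin{theorem}\label{t_hull}
Define $\Gamma$ in either of the following ways.
\begin{enumerate}
\item[(a)] If $\cB$ has $J$ elements, let $L=\ln(6J/\delta)$ and
\[
\Gamma=2\beta_F\sqrt{L/N}+4\beta_2L/N .
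\]
\item[(b)] In general, let $u=\ln(12/\delta)$ and
\[
\Gamma=C\Big(\frac{\gamma_2+\beta_F\sqrt u}{\sqrt N}+\frac{\gamma_1+\beta_2u}N\Big).
\]
\end{enumerate}
Then with probability at least $1-\delta$,
\[
|X(h(B))|\le[h]_\rho\,\Gamma\qquad\text{for all }B\in\conv\cB\text{ and all smooth }h .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l_calculus}, it suffices to construct a chain with $\Gamma(B,B')\le\Gamma$ for all $B,B'\in\cB$.

(a) Let $\pi_0$ be the identity, and give each of the $J$ links the length $L$.

(b) We start the chain at a level determined by $\delta$, as in \cite{Dir}. Choose two sequences of partitions that attain the infima in \eqref{e_gamma} within a factor of two. Their common refinements $\mathcal C_n$ are nested and have at most $2^{2^{n+1}}$ cells. Fix one element in each cell. Let $n_0$ satisfy $u\le2^{n_0}<2u$, and let $\pi_j(B)$ be the fixed element of $\mathcal C_{n_0+j}(B)$.

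This cell determines the link of $B$ at level $j$, and we give that link the length $3\cdot2^{n_0+j}$. Then
\[
\kappa\le\sum_{n\ge n_0}2^{2^{n+1}}e^{-3\cdot2^n}\le\sum_{n\ge n_0}e^{-2^n}\le2e^{-u}=\delta/6 .
\]
We may assume $\gamma_1,\gamma_2<\infty$, so the cell diameters tend to zero and $\pi_j(B)\to B$. Level $0$ contributes at most $C(\beta_F\sqrt{u/N}+\beta_2u/N)$ to $\Gamma(B,B')$. For $j\ge1$, both ends of the link lie in $\mathcal C_{n_0+j-1}(B)$. Hence the remaining levels contribute at most $C(\gamma_2/\sqrt N+\gamma_1/N)$.
\end{proof}

\begin{corollary}\label{c_hull}
Suppose that
\[
A(\theta)=D(\theta)+h_\theta(B(\theta))+V(\theta),
\]
where $D(\theta)$ is diagonal, $B(\theta)\in\conv\cB$, $[h_\theta]_\rho\le H$, and $\|V(\theta)\|_2\le\tau$. Let $\epsilon>0$. If $\cB$ has $J$ elements and
\begin{equation}\label{e_newnet}
N\ge\frac{16}{\epsilon^2}\,\big(H^2\beta_F^2+\epsilon H\beta_2\big)\ln(6J/\delta),
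\end{equation}
or if $\cB$ is arbitrary and
\begin{equation}\label{e_newchain}
N\ge\frac C{\epsilon^2}\Big(H^2\gamma_2^2+\epsilon H\gamma_1+\big(H^2\beta_F^2+\epsilon H\beta_2\big)\ln(12/\delta)\Big),
\end{equation}
then $\cE\le\epsilon+4m\tau$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
By \eqref{e_crude}, \eqref{e_basic} and Theorem~\ref{t_hull}, we have $\cE\le2H\Gamma+4m\tau$. It remains to check that $H\Gamma\le t\equiv\epsilon/2$, and we may assume $H\beta_2>0$. Under \eqref{e_newchain} this holds term by term. Under \eqref{e_newnet}, put $a=H\beta_F$, $b=2H\beta_2$ and $v=bt/(a^2+bt)$. Then $L/N\le t^2/(4(a^2+bt))$, so
\[
H\Gamma=2a\sqrt{L/N}+2bL/N\le t\,\big(\sqrt{1-v}+v/2\big)\le t .\qedhere
\]
\end{proof}

\begin{remark}[Comparison with \cite{SI}]\label{r_compare}
Corollary~\ref{c_hull} applies to every bounded family of symmetric matrices.
\begin{enumerate}
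\item Take $\cB=\{\overline A(\theta):\theta\in\Theta\}$, $h_\theta(x)=x$ and $\tau=0$. Up to absolute constants, \eqref{e_newnet} becomes \eqref{e_net} for finite $\Theta$, and \eqref{e_newchain} becomes \eqref{e_chain} with the better dependence on $\delta$ known from \cite{Dir}. Restricting $\cB$ to a net, with $\tau=\epsilon/(4m)$, recovers \eqref{e_net} for infinite $\Theta$, again up to constants.
\item Let $A(\theta)=h(\sum_j\theta_jB_j)$, where $\theta$ ranges over the probability simplex in $\R^J$. At small radii, $\ln S$ in \eqref{e_net} is of order $J$ times a logarithm. In \eqref{e_newnet} it is replaced by $\ln J$.
\item The extension does not follow from a bound on $\sup_{\cB}|X(B)|$ alone. Let $N=1$, and let $\cB$ consist of the contractions $e_1v^T+ve_1^T$ with unit vectors $v\perp e_1$. Then $\sup_\cB|X(B)|=2\sqrt{m-1}$, whereas $\sup_\cB X(B^2)=m-2$.
\end{enumerate}
\end{remark}

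\subsection{Smooth functions on cones}\label{s_smoothcone}
Combining the two methods removes operator monotonicity from the cone bound. The error is now measured against the effective dimension $\tr\varphi(\Psi)$.

\begin{theorem}\label{t_smoothcone}
Let $\cK$ be generated by $J$ positive semidefinite matrices, and let $L=\ln(7J/\delta)$. With probability at least $1-\delta$, for all $\Psi\in\cK$ and all $f=h\circ\varphi$ with $[h]_1<\infty$,
\[
|X(f(\Psi))|\le[h]_1\,\big(4\sqrt{L/N}+8L/N\big)\,\tr\varphi(\Psi).
\]
\end{theorem}

\begin{proof}
Take $\cB=\bigcup_k\cP_k$ from Lemma~\ref{l_polytope}, and $\rho=1$. Let $\pi_0$ be the identity, and give the link of $P\in\cP_k$ the length $(1+k)L$. Then $\kappa\le e^{-L}\sum_{k\ge0}(Je^{-L})^k\le\delta/6$.

Let $P\in\cP_k$ and $P'\in\cP_{k'}$. If $k=0$, then $\Gamma(P,P')=0$. If $k\ge1$, then
\[
\Gamma(P,P')\le2\sqrt{k(1+k')L/N}+4(1+k')L/N\le(k+k')\big(2\sqrt{L/N}+4L/N\big).
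\]
By Lemma~\ref{l_polytope}, $\varphi(\Psi)=\E Y$ for a random element $Y$ of $\cB$. Since $\E\tr Y=\tr\varphi(\Psi)$, the claim follows from Lemma~\ref{l_calculus}.
\end{proof}

The theorem covers $e^{-x}$, $(1+x)^{-2}$, and every $C^4$ function with compact support.

\subsection{Auxiliary result}\label{s_aux2}
In this section $\E$ refers to auxiliary random variables only; the vectors $\omega_i$ are held fixed.

\begin{lemma}\label{l_calculus}
Fix a chain for $\cB$. With probability at least $1-\delta$ over the vectors $\omega_i$, the following holds for every smooth $h$ and every random element $Y$ of $\cB$ with finitely many values:
\[
|X(h(\E Y))|\le[h]_\rho\,\Gamma_Y,\qquad\Gamma_Y\equiv\max\{\E\,\Gamma(Y,Y),\ \E\,\Gamma(Y,Y')\},
\]
where $Y'$ is an independent copy of $Y$.
\end{lemma}

\begin{proof}
By scaling we may assume $\rho=1$.
\begin{enumerate}
\item \textit{Expanding the exponential.} Fix an integer $l\ge1$. Define blocks of order $1$ and of order $k\ge2$ by
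\[
Q_1(B_1)\equiv I+\frac{\mathrm i}{l}B_1,\qquad
Q_k(B_1,\dots,B_k)\equiv\frac{\mathrm i^k}{l^kk!}\,B_1\cdots B_k .
\]
If the arguments are symmetric contractions, then $\|Q_k\|_2\le w_k$, where $w_1\equiv(1+l^{-2})^{1/2}$ and $w_k\equiv1/(l^kk!)$ for $k\ge2$.

Let $\bk=(k_1,\dots,k_{l^2})$ be a vector of positive integers with sum $r$. Let $W_\bk(B_1,\dots,B_r)$ be the product $Q_{k_1}\cdots Q_{k_{l^2}}$ in which the arguments are used in order, each exactly once. Put $w_\bk\equiv\prod_aw_{k_a}$.

Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and let $B=\E Y$. Then $\sum_{k\ge1}\E\,Q_k(Y_1,\dots,Y_k)=e^{\mathrm iB/l}$. Raising this to the power $l^2$ gives the absolutely convergent series
\begin{equation}\label{e_expand}
e^{\mathrm ilB}=\sum_\bk\E\,W_\bk(Y_1,\dots,Y_r).
\end{equation}

\item \textit{Increments of the products.} Put $s_t=1/l$ if argument $t$ belongs to a block of order one, and $s_t=1$ otherwise. Changing one argument at a time shows that, for symmetric contractions and $\xi\in\{2,F\}$,
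\begin{equation}\label{e_lip}
\|W_\bk(B_1,\dots,B_r)-W_\bk(B_1',\dots,B_r')\|_\xi\le w_\bk\sum_{t=1}^rs_t\|B_t-B_t'\|_\xi .
\end{equation}
Let $z=z(\bk)$ be the sum of those $k_a$ that are at least $2$. There are at most $l^2$ blocks of order one, so
\begin{equation}\label{e_count}
r\sum_ts_t\le(l^2+z)(l+z)\le l^3(1+z)^2 .
\end{equation}

\item \textit{The union bound.} Consider any $l$, any $\bk$, any level $j$, and any $r$ links $(B_t',B_t)$ of level $j$, with repetitions allowed. Let $L$ be the sum of their lengths, and put
\[
\Delta\equiv W_\bk(B_1,\dots,B_r)-W_\bk(B_1',\dots,B_r').
\]
Taking entrywise real or imaginary parts increases neither the two-norm nor the Frobenius norm. By Lemma~\ref{l_tail}(b), the inequality
\begin{equation}\label{e_good}
\max\{|X(\operatorname{Re}\Delta)|,\ |X(\operatorname{Im}\Delta)|\}\le\|\Delta\|_{(L)}
\end{equation}
fails with probability at most $4e^{-L}$. The vector $\bk$ determines $l$, and at most $2^{r-1}$ vectors of positive integers have sum $r$. By \eqref{e_kraft}, the total failure probability is at most
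\[
\sum_{r\ge1}4\cdot2^{r-1}\sum_j\kappa_j^r\le2\sum_{r\ge1}(2\kappa)^r=\frac{4\kappa}{1-2\kappa}\le\delta .
\]
Assume from now on that all inequalities \eqref{e_good} hold. This event does not depend on $Y$ or $h$.

\item \textit{Chaining all arguments at once.} Let $B_1,\dots,B_r\in\cB$. The matrix $W_\bk(0,\dots,0)$ is $I$ or $0$, so $X$ vanishes on it. Telescope $W_\bk(\pi_j(B_1),\dots,\pi_j(B_r))$ over $j$. By \eqref{e_good}, \eqref{e_lip}, and the subadditivity of $\|\cdot\|_{(L)}$ in $L$,
\begin{align*}
|X(\operatorname{Re}W_\bk(B_1,\dots,B_r))|
&\le w_\bk\sum_{j\ge0}\sum_{t,t'=1}^rs_t\,\|\pi_j(B_t)-\pi_{j-1}(B_t)\|_{(L_j(B_{t'}))}\\
&=w_\bk\sum_{t,t'=1}^rs_t\,\Gamma(B_t,B_{t'}).
\end{align*}
The same bound holds for the imaginary part. Substitute $B_t=Y_t$ and take expectations. With \eqref{e_expand} and \eqref{e_count}, we obtain
\begin{equation}\label{e_trig}
\max\{|X(\cos lB)|,\ |X(\sin lB)|\}\le l^3\,\Gamma_Y\sum_\bk w_\bk\,(1+z(\bk))^2 .
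\end{equation}

\item \textit{Summing the weights.} The total weight $w\equiv\sum_{k\ge1}w_k$ satisfies $1\le w\le1+(e-\frac32)l^{-2}$, so $w^{l^2}\le e^{e-3/2}$. Regard $k_1,\dots,k_{l^2}$ as independent variables that take the value $k$ with probability $w_k/w$. Since $l^2w_k\le1/k!$ for $k\ge2$,
\[
\E z\le\sum_{k\ge2}\frac k{k!}=e-1,\qquad
\operatorname{Var}z\le\sum_{k\ge2}\frac{k^2}{k!}=2e-1 .
\]
Hence the sum in \eqref{e_trig} equals
\[
w^{l^2}\,\E(1+z)^2\le e^{e-3/2}\,(e^2+2e-1)<40 .
\]

\item \textit{Assembling $h$.} For $l=1$ and $\bk=(1)$, the matrix $\Delta$ is $\mathrm i$ times the difference of the two ends of a link. Telescoping \eqref{e_good} gives $|X(Y)|\le\Gamma(Y,Y)$, and so $|X(B)|\le\Gamma_Y$. For any representation \eqref{e_fourier} with $\sum_ll^3(|a_l|+|b_l|)<\infty$, we conclude that
\[
|X(h(B))|\le\Big(|c_1|+40\sum_{l\ge1}l^3\big(|a_l|+|b_l|\big)\Big)\Gamma_Y .
\]
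Take the infimum over all such representations.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion and discussion}\label{s_end}
The sampling amount for stochastic trace optimization can be bounded through a generating set, even when the matrices depend nonlinearly on the generators. For sensor placement and for mixtures of prior covariances, a linear dependence on the number of sensors or components becomes a logarithmic one. For sensor placement the resulting threshold is sharp, including its leading constant.

The gain requires a generating set that is smaller than the family. Without one, Corollary~\ref{c_hull} returns the known net and chaining bounds. Some restriction of this kind is unavoidable, since Theorem~\ref{t_sharp}(b) with $k=1$ shows that order $\epsilon^{-2}\ln|\Theta|$ can be necessary. The cone bounds are relative to a trace, so the bounds of \cite{SI} can be smaller for nearly diagonal matrices. Finally, we have bounded the statistical error of $\hat\theta$, and not the cost of computing it.

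Two questions remain open. We do not know the least smoothness of $h$ under which Theorem~\ref{t_hull} holds. We also do not know whether a variance-reduced estimator can combine the $1/\eta$ rate of Hutch++ with a logarithmic dependence on $J$, uniformly over the cone.

\begin{thebibliography}{99}
\bibitem{BMM} W.~Bednorz, R.~Martynek, and R.~Meller, \emph{Operator-norm Sudakov minoration for Gaussian chaos of order two}, arXiv:2609.23558, 2026.
\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BCDS} E.~Buser, J.~Chung, H.~D\'iaz, and A.~K.~Saibaba, \emph{A majorization-minimization with Monte Carlo approach for hyperparameter estimation}, arXiv:2605.13620, 2026.
\bibitem{CK} A.~Cortinovis and D.~Kressner, \emph{On randomized trace estimates for indefinite matrices with an application to determinants}, Found. Comput. Math., 22 (2022).
\bibitem{DGO} D.~Dadush, C.~Guzm\'an, and N.~Olver, \emph{Fast, deterministic and sparse dimensionality reduction}, in Proc. SODA, 2018.
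\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W.~Mahoney, \emph{Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method}, in Proc. NeurIPS, 2020.
\bibitem{DM} M.~Derezi\'nski and M.~W.~Mahoney, \emph{Determinantal point processes in randomized numerical linear algebra}, Notices Amer. Math. Soc., 68 (2021).
\bibitem{Dir} S.~Dirksen, \emph{Tail bounds via generic chaining}, Electron. J. Probab., 20 (2015), no.~53.
\bibitem{GJ} P.~W.~Goldberg and M.~R.~Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning, 18 (1995).
\bibitem{Hut} M.~F.~Hutchinson, \emph{A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines}, Comm. Statist. Simulation Comput., 18 (1989).
\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut, \emph{Suprema of chaos processes and the restricted isometry property}, Comm. Pure Appl. Math., 67 (2014).
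\bibitem{LN} K.~G.~Larsen and J.~Nelson, \emph{The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction}, in Proc. ICALP, 2016.
\bibitem{LM} B.~Laurent and P.~Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
\bibitem{MHKL} F.~Matti, H.~He, D.~Kressner, and H.~Y.~Lam, \emph{Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation}, arXiv:2502.18626, 2025.
\bibitem{MMMW} R.~A.~Meyer, C.~Musco, C.~Musco, and D.~P.~Woodruff, \emph{Hutch++: Optimal stochastic trace estimation}, in Proc. SOSA, 2021.
\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause, \emph{Convergence analysis of block coordinate algorithms with determinantal sampling}, in Proc. AISTATS, 2020.
\bibitem{Pis} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
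\bibitem{SI} A.~K.~Saibaba and I.~C.~F.~Ipsen, \emph{Stochastic trace optimization of parameter dependent matrices based on statistical learning theory}, arXiv:2508.05764, 2025.
\bibitem{Tal} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.
\bibitem{WBC} K.~Wan, M.~Berta, and E.~T.~Campbell, \emph{A randomized quantum algorithm for statistical phase estimation}, Phys. Rev. Lett., 129 (2022); arXiv:2110.12071.
\bibitem{War} H.~E.~Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968).
\end{thebibliography}

\end{document}
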